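\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\F}{\mathbb{F}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\bbI}{\mathbb{I}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\Exp}{\mathop{\mathbb{E}}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\rank}{\mathrm{rank}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\renewcommand{\epsilon}{\varepsilon}

\begin{document}

\title{Explicit Clifford Manipulation Detection Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
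\maketitle

\begin{abstract}
We construct explicit quantum codes that protect a message against every Clifford operation without a secret key.
This extends Pauli Manipulation Detection (PMD) codes from the $q^{2n}$ Pauli errors to the $q^{\Theta(n^2)}$ Clifford unitaries.
For every fixed prime $q$ and every $\epsilon\le 1/2$, our code efficiently encodes $k$ qudits into $n=k+O(\log(k/\epsilon))$ qudits,
and every Clifford unitary, compressed to the code space, is within $\epsilon$ of its normalized trace.
For $\epsilon\le 1/k$, the redundancy meets the lower bound of Ichikawa and Yasunaga up to a (large) constant factor.
As a consequence, we obtain explicit keyless authentication of a single quantum message,
at any constant rate below $1$ and with exponentially small error,
against adaptive stabilizer circuits of unlimited size that hold up to $cn$ magic qudits, where $c>0$ depends on the rate.
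\end{abstract}

\section{Introduction}

A Pauli Manipulation Detection (PMD) code is a subspace $\Pi$ of $n$ qudits of dimension $q$
such that $\|\Pi E\Pi\|_\infty\le\epsilon$ for all non-trivial Pauli operators $E$.
Bergamaschi~\cite{Ber24} defined these codes, constructed them with redundancy $O(\log(n/\epsilon))$,
and applied them to erasure correction and to keyless authentication over qubit-wise channels.
Ichikawa and Yasunaga~\cite{IY25} proved that the redundancy must be at least $2\log_q(1/\epsilon)-1$.
The protection of a PMD code can disappear once the adversary has two-qudit gates.
For example, if $\Pi$ is a PMD code, then so is $\Pi\otimes\Pi$,
but swapping its two blocks alters the message and is never detected.

In the classical setting, Algebraic Manipulation Detection (AMD) codes~\cite{CDFPW08} deal with translations,
and the next class of attacks consists of all affine maps.
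This class has needed much heavier tools.
Chattopadhyay and Li~\cite{CL17} obtained explicit non-malleable codes against affine tampering from non-malleable extractors,
and Li~\cite{Li23} achieved constant rate and exponentially small error.
The corresponding quantum step leads from the Pauli group to its normalizer, the Clifford group.
It contains all invertible affine maps, together with quadratic phases and Fourier transforms.

General results on quantum tamper detection rely on random encodings.
Boddu and Kapshikar~\cite{BK23} treated families of unitaries with Haar-random codes,
and Broadbent, Kapshikar, and Rochette~\cite{BKR25,BKR26} treated families of channels.
The scheme of~\cite{BKR26} against circuits of bounded size is efficient.
It encodes classical messages at rate below $1/2$ and uses a public random string that grows with the size bound.
To our knowledge, explicit codes were known only for Pauli errors and for adversaries under a locality restriction,
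such as the split-state adversaries of~\cite{BB23}.
The authors of~\cite[Section~1.3]{BKR25} ask for an explicit construction against a family of size $2^{\mathrm{poly}(n)}$,
beyond the $2^{O(n)}$ Pauli errors.

In this work, we give such a construction for the whole Clifford group.
We call $\Pi$ a \emph{Clifford Manipulation Detection (CMD)} code with error $\epsilon$ if
\[ \Bigl\|\Pi C\Pi-\frac{\Tr(C)}{q^n}\,\Pi\Bigr\|_\infty\le\epsilon\qquad\text{for every Clifford unitary } C. \]
Thus, up to an error $\epsilon$, the decoder either rejects or returns the original message,
and it rejects when $C$ has small normalized trace.
Every CMD code is a PMD code.
For each fixed prime $q$, we construct CMD codes of redundancy $O(\log(n/\epsilon))$ in deterministic polynomial time (Theorem~\ref{thm:main}).
By~\cite{IY25}, this is optimal up to a constant factor for $\epsilon\le1/n$.
Our constant is large, and we have not optimized it.
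We then show that CMD codes authenticate a single quantum message against all stabilizer operations (Theorem~\ref{thm:attack}).
The adversary may use any number of Clifford gates, ancillas, and measurements, with arbitrary classical computation in between.
It may also hold a $t$-qudit magic state that is independent of the message; for qubits, this covers $t$ many $T$ gates.
At rate $1-\gamma$, our codes tolerate $t=\Omega(\gamma n)$ with error $q^{-\Omega(\gamma n)}$.

The encoder starts from a PMD codeword.
In superposition over a short key $x$, it applies a small-bias Pauli pad and appends a checksum $xy_1+f(x)y_2$ of two blocks $y_1,y_2$.
A Clifford unitary that leaves the key unchanged is either a short sum of Pauli operators or is averaged out by the pad.
One that changes many keys must approximately permute the stabilizer groups of the checksums, which are indexed by the points of a plane curve.
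The main step of our proof shows that such an approximate symmetry induces an exact symmetry of the projective plane.
It then suffices to choose a curve that has no symmetries.
Superposing stabilizer codes over a key is due to~\cite{Ber24}, indexing them by a curve to~\cite{BCGST02}, and small-bias pads to~\cite{AS04}.
The case distinction for an unchanged key resembles Viola's analysis of generators for polynomials~\cite{Vio09}.

\section{Preliminaries}

Throughout, $q$ is a prime, $\omega=e^{2\pi i/q}$, and $\tr$ is the field trace from an extension of $\F_q$ to $\F_q$.
We identify each extension field with a space $\F_q^\ell$ by fixing a basis.

\subsection{Operators and Distances}

We write $\|\cdot\|$ for the Euclidean norm of a vector and for the operator norm $\|\cdot\|_\infty$.
The trace norm is $\|\cdot\|_1$, and the diamond norm is $\|\cdot\|_\diamond$.
For an operator $A$ on $\C^{q^n}$, let $\tau(A)=\Tr(A)/q^n$.
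We write $A\propto B$ if $A$ and $B$ differ by a scalar of modulus one.
By the Schur test, a matrix has norm at most $\epsilon$ if the absolute values in each row and in each column sum to at most $\epsilon$.

\subsection{$q$-ary Pauli and Clifford Operators}

For $a,b\in\F_q^n$, let $X^a\ket{y}=\ket{y+a}$ and $Z^b\ket{y}=\omega^{b\cdot y}\ket{y}$.
The Pauli operator with \emph{label} $w=(a,b)\in\F_q^{2n}$ is $E_w=X^aZ^b$.
We have $E_uE_w\propto E_{u+w}$ and $E_u^\dagger E_wE_u=\omega^{[w,u]}E_w$ for a non-degenerate bilinear form $[\cdot,\cdot]$.
Every operator has a unique expansion $A=\sum_w\hat A(w)E_w$, with $\hat A(0)=\tau(A)$ and $\sum_w|\hat A(w)|^2=\tau(A^\dagger A)$.
The \emph{Pauli support} of $A$ is the set of $w$ with $\hat A(w)\ne0$.
The Pauli support of a product lies in the sum of the Pauli supports of its factors.
If $\|A\|\le1$ and the Pauli support of $A$ has at most $s$ elements, the Cauchy--Schwarz inequality gives
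\begin{equation}\label{eq:l1}
\sum_w|\hat A(w)|\le\sqrt s.
\end{equation}

A unitary $C$ is a \emph{Clifford unitary} if there is a map $g$ such that $CE_wC^\dagger\propto E_{gw}$ for all $w$.
The map $g$ is linear and invertible, and we call it the \emph{linear part} of $C$.
The next lemma is standard.

\begin{lemma}\label{lem:expansion}
Let $C$ be a Clifford unitary with linear part $g$, and let $r=\rank(g-1)$.
Then, the Pauli support of $C$ lies in an affine subspace of dimension $r$, and $|\hat C(w)|\le q^{-r/2}$ for all $w$.
\end{lemma}
\begin{proof}
For every $u$, we have $E_{gu}^\dagger CE_u\propto C$.
If $gu=u$, this forces $[w,u]$ to be constant on the Pauli support.
Hence, the support lies in a coset of $\ker(g-1)^\perp$, which has dimension $r$.
For general $u$, it shows that $|\hat C|$ is invariant under translation by $(g-1)u$.
So every value of $|\hat C|$ occurs at least $q^r$ times, while $\sum_w|\hat C(w)|^2=1$.
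\end{proof}

\subsection{Small-Bias Maps and PMD Codes}

We use the powering map of~\cite{AGHP92}:
\[ G_{\ell,N}:\F_{q^\ell}^2\to\F_q^N,\qquad G_{\ell,N}(s_1,s_2)=\bigl(\tr(s_2s_1^i)\bigr)_{i=1}^N. \]
For every non-zero $b\in\F_q^N$, averaging over $s_2$ gives
\begin{equation}\label{eq:bias}
\Exp_{s_1,s_2}\omega^{b\cdot G_{\ell,N}(s_1,s_2)}=\Pr_{s_1}\Bigl[\sum_ib_is_1^i=0\Bigr]\le Nq^{-\ell}.
\end{equation}

An $(n,k,\epsilon)_q$-PMD code is a projection $\Pi$ of rank $q^k$ on $\C^{q^n}$ with $\|\Pi E_w\Pi\|\le\epsilon$ for all $w\ne0$.
The following parameters are essentially those of~\cite{Ber24}.
We include a short proof that works for all lengths.
As in~\cite{BK23}, it places the AMD code of~\cite{CDFPW08} in superposition.

\begin{lemma}\label{lem:pmd}
For all $k,\ell\ge1$, there is an explicit isometry $V_0$ from $k$ qudits to $k+4\ell$ qudits such that
$\|V_0^\dagger E_wV_0\|\le(k+4)q^{-\ell}$ for all $w\neq0$.
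\end{lemma}
\begin{proof}
Choose $e\in\{k+4,k+5\}$ not divisible by $q$. For $a\in\F_q^k$ and $s=(s_1,s_2,s_3)\in\F_{q^\ell}^3$, let
\[ h(a,s)=s_3^e+s_1s_3+s_2s_3^2+\sum_{i=1}^ka_is_3^{i+2}. \]
For $u\in\F_q^k$, let $A_u$ be the set of the $q^{3\ell}$ words $(a,s,h(a,s))$ with $a=u+G_{\ell,k}(s_1,s_2)$.
These sets are disjoint. Let $V_0\ket u$ be the uniform superposition over $A_u$.

Suppose that $E_w$ shifts words by $\Delta=(\Delta_a,\Delta_s,\Delta_h)\ne0$.
For fixed $a,s_1,s_2$, the expression $h(a+\Delta_a,s+\Delta_s)-h(a,s)-\Delta_h$ is a non-zero polynomial in $s_3$ of degree at most $e-1$.
Indeed, its coefficient of $s_3^{e-1}$ is $e\Delta_{s_3}$, and if $\Delta_{s_3}=0$, its coefficients are the other entries of $\Delta$ up to sign.
Hence, at most a fraction $(k+4)q^{-\ell}$ of $A_u+\Delta$ lies in $\bigcup_{u'}A_{u'}$, and the same holds for $-\Delta$.
Since $|\bra{u'}V_0^\dagger E_wV_0\ket u|\le q^{-3\ell}|(A_u+\Delta)\cap A_{u'}|$, the Schur test gives the bound.

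Otherwise, $V_0^\dagger E_wV_0$ is diagonal.
Its entries are the averages over $A_u$ of a non-trivial character $\omega^{b\cdot a+\tr(\beta_1s_1+\beta_2s_2+\beta_3s_3+\beta_4h)}$.
The part of the exponent that depends on $s_2$ is $\tr(s_2\phi)$, where
\[ \phi=\beta_2+\beta_4s_3^2+\sum_{i=1}^k\bigl(b_i+\tr(\beta_4s_3^{i+2})\bigr)s_1^i. \]
So each entry has modulus at most $\Pr_{s_1,s_3}[\phi=0]$.
If $(b,\beta_2,\beta_4)\ne0$, then $\phi$ is a non-zero polynomial in $s_1$ for all but at most two values of $s_3$,
and this probability is at most $(k+2)q^{-\ell}$.
If $(b,\beta_2,\beta_4)=0$, then $(\beta_1,\beta_3)\neq0$ and the average is zero.
\end{proof}

\subsection{Subspaces and Collineations}

For subspaces $A,B$ of a finite-dimensional vector space, let
\[ \dist(A,B)=\dim A+\dim B-2\dim(A\cap B). \]
This is the least number of steps from $A$ to $B$, where a step passes to a subspace or superspace whose dimension differs by one.
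Indeed, a step changes $\dist(\cdot,B)$ by one, and a path through $A\cap B$ attains the value.
In particular, $\dist$ is a metric.
Taking the sum or the intersection with a fixed subspace does not lengthen a path. Therefore,
\begin{equation}\label{eq:lattice}
\max\bigl\{\dist(A+B,A'+B'),\ \dist(A\cap B,A'\cap B')\bigr\}\le\dist(A,A')+\dist(B,B').
\end{equation}

The \emph{points} and \emph{lines} of the projective plane over a field $\K$ are the subspaces of $\K^3$ of dimension one and two.
A \emph{collineation} is a bijection of the points that maps lines onto lines.
By the fundamental theorem of projective geometry~\cite[Chapter~II]{Art57},
every collineation is obtained by applying an automorphism of $\K$ to each coordinate and then an invertible $3\times3$ matrix.

\section{CMD Codes and Their Construction}

\begin{definition}\label{def:cmd}
A projection $\Pi$ of rank $q^k$ on $\C^{q^n}$ is an \emph{$(n,k,\epsilon)_q$-CMD code} if every Clifford unitary $C$ satisfies
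\[ \|\Pi C\Pi-\tau(C)\Pi\|\le\epsilon. \]
\end{definition}

If $\Pi=VV^\dagger$ for an isometry $V$, the condition reads $\|V^\dagger CV-\tau(C)\bbI\|\le\epsilon$.
Since $\tau(E_w)=0$ for $w\ne0$, a CMD code is a PMD code with the same parameters.
The term $\tau(C)$ cannot be omitted.
For instance, the Pauli expansion of a single CNOT gate shows that its compression to any binary PMD code with small error is close to $\Pi/2$.

\begin{theorem}\label{thm:main}
Let $q$ be a prime, and let $k,\kappa\ge1$ be integers such that $n=k+3332\kappa$ satisfies $n\le q^\kappa$.
Then, there is an $(n,k,5q^{-\kappa})_q$-CMD code.
For fixed $q$, exact encoding and decoding circuits, consisting of single-qudit Fourier transforms and classical reversible gates
(and a final measurement for decoding), can be constructed in deterministic time $\mathrm{poly}(n)$.
\end{theorem}

For the proof, we set
\[ m=4\kappa,\qquad Q=q^m,\qquad \K=\F_Q,\qquad Y=\K^{33}. \]
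The hypothesis gives $Q^{1/4}\ge n>3332$, and our target error is $5Q^{-1/4}$.

\subsection{A Rigid Family of Subspaces}

Let $\theta$ generate $\K$ over $\F_q$. Let $d=7$ if $q\ne7$, and $d=6$ if $q=7$, so that $d\ne0$ in $\K$. Define
\[ f(X)=X^d+X^{d-2}+X^{d-3}+\theta X^{d-4}. \]
For $x\in\K$, let $p_x$ be the point spanned by $(1,x,f(x))$, and let $\Gamma=\{p_x:x\in\K\}$.
Every line contains at most $d\le7$ points of $\Gamma$.

\begin{lemma}\label{lem:curve}
A collineation that maps more than $49$ points of $\Gamma$ into $\Gamma$ is the identity.
\end{lemma}
\begin{proof}
Let the collineation be given by an automorphism $\sigma$ and a matrix $M$, and let $f^\sigma$ be obtained by applying $\sigma$ to the coefficients of $f$.
Put $(a_0,a_1,a_2)^{\mathsf T}=M(1,X,f^\sigma)^{\mathsf T}$.
These polynomials form a basis of the space $\mathcal S=\mathrm{span}_\K\{1,X,f^\sigma\}$,
and their values at $\sigma(x)$ are the coordinates of the image of $p_x$.
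Let $F(X_0,X_1)=X_0^df(X_1/X_0)$.
The polynomial $a_0^{d-1}a_2-F(a_0,a_1)$ has degree at most $d^2\le49$ and has more than $49$ roots, so it is zero.
That is,
\[ a_2/a_0=f(a_1/a_0). \]

The left-hand side is a rational function of degree at most $d$, and $a_1/a_0$ is not constant.
Since degrees multiply under composition, $a_1/a_0=\mu_1/\mu_0$ for linearly independent polynomials $\mu_0,\mu_1$ of degree at most one.
The triples $(a_0,a_1,a_2)$ and $(\mu_0^d,\mu_0^{d-1}\mu_1,F(\mu_0,\mu_1))$ are then proportional over $\K(X)$.
The first has no common factor because $1\in\mathcal S$, and the second has none because $F(\mu_0,\mu_1)\equiv\mu_1^d\pmod{\mu_0}$.
So they differ by a constant factor.
As $1$ is a linear combination of $\mu_0$ and $\mu_1$, we obtain $\mu_0^{d-1}\in\mathcal S$.
But $\mathcal S$ has no element of degree $d-1$, and hence $\mu_0$ is constant.

After scaling $M$, we have $a_0=1$, $a_1=\alpha X+\beta$ with $\alpha\ne0$, and $a_2=f(\alpha X+\beta)\in\mathcal S$.
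Thus, $f(\alpha X+\beta)-\alpha^df^\sigma(X)$ has degree at most one.
Its coefficient of $X^{d-1}$ is $d\alpha^{d-1}\beta$, so $\beta=0$.
The coefficients of $X^{d-2}$ and $X^{d-3}$ give $\alpha^{d-2}=\alpha^d=\alpha^{d-3}$, so $\alpha=1$.
Since $d-4\ge2$, the coefficient of $X^{d-4}$ gives $\sigma(\theta)=\theta$.
Therefore, $\sigma$ is the identity, $a_2=f$, and $M$ is the identity matrix.
\end{proof}

For a $\K$-subspace $A\subseteq\K^3$, let $W(A)=A\otimes_\K Y\subseteq Y^3$, regarded as a vector space over $\F_q$.
We write
\[ W_x=W(p_x)=\{(b,xb,f(x)b):b\in Y\}, \]
which has dimension $33m$ over $\F_q$.
The map $A\mapsto W(A)$ preserves sums and intersections. It satisfies
\[ \dist(W(A),W(B))=33m\cdot\dist_\K(A,B), \]
where $\dist$ uses dimensions over $\F_q$ and $\dist_\K$ uses dimensions over $\K$.

The next lemma shows that no $\F_q$-linear bijection permutes many of the $W_x$, even approximately.
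Its counting step is a projective version of the pigeonhole argument, familiar from sum-product theory,
that a subset $S\subseteq\K$ with $|S|>\sqrt Q$ satisfies $(S-S)/(S-S)=\K$.

\begin{lemma}\label{lem:rigid}
Let $g$ be an invertible linear map of a finite-dimensional $\F_q$-vector space containing $Y^3$.
Then, fewer than $8\sqrt Q$ pairs $(x,x')\in\K^2$ satisfy $x\ne x'$ and $\dist(gW_x,W_{x'})\le m$.
\end{lemma}
\begin{proof}
For $\K$-subspaces of $\K^3$, write $A\to_iA'$ if $\dist(gW(A),W(A'))\le im$.
Suppose that $A\to_iA'$ and $B\to_jB'$. By~(\ref{eq:lattice}),
\begin{equation}\label{eq:closure}
A+B\to_{i+j}A'+B'\quad\text{and}\quad A\cap B\to_{i+j}A'\cap B'.
\end{equation}
Since $g$ preserves $\dist$, the triangle inequality gives $33\,|\dist_\K(A,B)-\dist_\K(A',B')|\le i+j$.
Both distances are integers, so
\begin{equation}\label{eq:isometry}
\dist_\K(A,B)=\dist_\K(A',B')\qquad\text{if } i,j\le16.
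\end{equation}
In particular, each $A$ has at most one $A'$ with $A\to_{16}A'$.
Let $S$ be the set of points $p_x$ such that $p_x\to_1p_{x'}$ for some $x'\ne x$.
Then $s=|S|$ is the number of pairs in the statement. Assume that $s\ge8\sqrt Q$.

Call a line a \emph{secant} if it contains at least two points of $S$.
There are at least $\binom s2/\binom72$ secants, and at most $s$ of them pass through any given point.
Fix any line $L$. Every secant other than $L$ meets $L$ in one of its $Q+1$ points.
If at most one point of $L$ lay on two or more such secants, we would have
\[ \frac{s(s-1)}{42}\le1+s+Q\le1+s+\frac{s^2}{64}, \]
which is false for $s\ge128$.
Hence, $L$ is the sum of two points, each of which is the intersection of two secants.
So $L$ is built from eight points of $S$, counted with repetition, and~(\ref{eq:closure}) gives $L\to_8L'$ for some $L'$.
Every point $p$ is the intersection of two lines, so $p\to_{16}p'$ for some $p'$.

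We have defined a map $A\mapsto A'$ on all points and lines.
It preserves dimensions, by~(\ref{eq:isometry}) with $B=B'=0$.
By~(\ref{eq:isometry}) again, it is injective and preserves incidence, since a point lies on a line exactly when their distance is one.
As the plane is finite, the map is a collineation.
It sends the $s>49$ points of $S$ into $\Gamma$ and fixes none of them, which contradicts Lemma~\ref{lem:curve}.
\end{proof}

\subsection{The Encoding}

Let $V_0$ be the isometry of Lemma~\ref{lem:pmd} with $\ell=200m$. Since $k+4\le Q$, its error is at most
\[ \epsilon_0=Q^{-199}. \]
Split its $k+800m$ output qudits into registers $\mathsf Y_1$ and $\mathsf Y_2$ of $33m$ qudits each and a remaining register $\mathsf M$.
Add a register $\mathsf T$ of $33m$ qudits. The total length is $k+833m=n$.
The basis states of $\mathsf Y_1,\mathsf Y_2,\mathsf T$ are indexed by $y_1,y_2,z\in Y$.
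We decompose $\F_q^{2n}=\calO\oplus\calM$, where $\calO$ consists of the labels on $\mathsf Y_1\mathsf Y_2\mathsf T$ and $\calM$ of the labels on $\mathsf M$.
Thus, $\dim\calO=198m$.
The isometry $\bar V=V_0\otimes\ket0_{\mathsf T}$ satisfies
\begin{equation}\label{eq:vbar}
\|\bar V^\dagger E_w\bar V\|\le\epsilon_0\qquad\text{unless $E_w$ is an operator $Z^b$ on $\mathsf T$ alone.}
\end{equation}

A key $x\in\K$ determines a pad and a checksum.
For the pad, split the $m$ coordinates of $x$ into $s_1,s_2\in\F_{q^{m/2}}$, and let $v(x)=G_{m/2,\dim\calM}(s_1,s_2)\in\calM$.
By~(\ref{eq:bias}), every non-trivial character $\chi$ of $\calM$ satisfies
\begin{equation}\label{eq:pad}
\Bigl|\Exp_x\chi(v(x))\Bigr|\le2nQ^{-1/2}.
\end{equation}
The checksum is computed by the Clifford unitary
\[ U_x\ket{y_1,y_2,z}=\ket{y_1,y_2,z+xy_1+f(x)y_2}. \]
To obtain an exact isometry, we modify $U_x$ on a small set.
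Let $U_x'$ agree with $U_x$ when $y_1,y_2$ are linearly independent over $\K$, and let it add $(x,0,\dots,0)$ to $z$ otherwise.
The encoder is
\begin{equation}\label{eq:encoder}
V=\frac1{\sqrt Q}\sum_{x\in\K}U'_xE_{v(x)}\bar V.
\end{equation}
The codeword has no separate register for $x$. In the analysis, we use
\[ V_x=U_xE_{v(x)}\bar V\qquad\text{and}\qquad\tilde V=\frac1{\sqrt Q}\sum_{x\in\K}V_x. \]

\begin{lemma}\label{lem:close}
The map $V$ is an isometry, and $\|V-\tilde V\|\le Q^{-15}$.
\end{lemma}
\begin{proof}
For every $y_1,y_2$, the value that $U_x'$ adds to $z$ determines $x$.
So the summands of~(\ref{eq:encoder}) are isometries with orthogonal ranges, and $V$ is an isometry.

Let $D$ be the projection onto the basis states in which $y_1,y_2$ are linearly dependent.
We have $\tau(D)\le2Q^{-32}$.
Since $D$ is diagonal and acts on $66m$ qudits, its Pauli support has at most $Q^{66}$ elements.
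By~(\ref{eq:l1}) and~(\ref{eq:vbar}),
\[ \|D\bar V\|^2=\|\bar V^\dagger D\bar V\|\le2Q^{-32}+Q^{33}\epsilon_0\le3Q^{-32}. \]
Moreover, $U_x'-U_x=(U_x'-U_x)D$, and $D$ commutes with $E_{v(x)}$.
Hence, $\|V-\tilde V\|\le2\sqrt Q\,\|D\bar V\|\le Q^{-15}$.
\end{proof}

We embed $Y^3$ in $\calO$ by identifying $(b_0,b_1,b_2)$ with the label of the Pauli operator that multiplies $\ket{y_1,y_2,z}$ by
$\omega^{\tr(b_1\cdot y_1+b_2\cdot y_2-b_0\cdot z)}$.
Then $W_x$ is the set of labels of the operators $U_xZ^bU_x^\dagger$ with $Z^b$ acting on $\mathsf T$.
Since $U_xE_{v(x)}$ is a Clifford unitary and $E_{v(x)}$ acts only on $\mathsf M$, (\ref{eq:vbar}) implies
\begin{equation}\label{eq:relative}
E_wV_x=V_x\ \text{ for } w\in W_x,\qquad\|V_x^\dagger E_wV_x\|\le\epsilon_0\ \text{ for } w\notin W_x.
\end{equation}

\subsection{The Error Bound}

Fix a Clifford unitary $C$ with linear part $g$. We have
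\begin{equation}\label{eq:split}
\tilde V^\dagger C\tilde V=\frac1Q\sum_{x\ne x'}V_{x'}^\dagger CV_x+\Exp_xV_x^\dagger CV_x.
\end{equation}
We first bound the terms in which the key changes.

\begin{lemma}\label{lem:off}
It holds that $\frac1Q\sum_{x\ne x'}\|V_{x'}^\dagger CV_x\|\le Q^{-1/4}+9Q^{-1/2}$.
\end{lemma}
\begin{proof}
Let $\delta(x,x')=\dist(gW_x,W_{x'})$.
The fraction of $w\in W_x$ with $gw\in W_{x'}$ is $q^{-\delta(x,x')/2}$.
The operator $P_x=\Exp_{w\in W_x}E_w$ is a projection with $P_xV_x=V_x$.
By~(\ref{eq:relative}),
\[ \|V_{x'}^\dagger CV_x\|^2\le\|V_{x'}^\dagger CP_xC^\dagger V_{x'}\|
\le\Exp_{w\in W_x}\|V_{x'}^\dagger E_{gw}V_{x'}\|\le q^{-\delta(x,x')/2}+\epsilon_0. \]
So each term is at most $q^{-\delta(x,x')/4}+\sqrt{\epsilon_0}$.

By Lemma~\ref{lem:rigid}, fewer than $8\sqrt Q$ pairs with $x\ne x'$ have $\delta\le m$.
Distinct subspaces $W_{x'}$ are at distance $66m$ from each other, so each $x$ has at most one $x'$ with $\delta(x,x')<33m$.
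Thus, at most $Q$ pairs have $m<\delta<33m$.
All other pairs have $\delta\ge33m$.
The quantity in the statement is therefore at most
\[ \frac1Q\Bigl(8\sqrt Q+Q\cdot Q^{-1/4}+Q^2\cdot Q^{-33/4}+Q^2\sqrt{\epsilon_0}\Bigr)\le Q^{-1/4}+9Q^{-1/2}.\qedhere \]
\end{proof}

Next, we evaluate the terms in which the key is unchanged.

\begin{lemma}\label{lem:diag}
It holds that $\|\Exp_xV_x^\dagger CV_x-\tau(C)\bbI\|\le3Q^{-1/4}$.
\end{lemma}
\begin{proof}
Let $r=\rank(g-1)$.

\emph{Case 1: $r\le397m$.}
Let $H$ be the affine subspace of Lemma~\ref{lem:expansion}, and expand $C$ in Pauli operators.
By~(\ref{eq:l1}) and~(\ref{eq:relative}), the labels outside $W_x$ contribute at most $q^{r/2}\epsilon_0\le Q^{-1/2}$ to $V_x^\dagger CV_x$.
The label $0$ contributes $\tau(C)\bbI$. Hence,
\begin{equation}\label{eq:low}
\|V_x^\dagger CV_x-\tau(C)\bbI\|\le Q^{-1/2}+q^{-r/2}\,\bigl|H\cap(W_x\setminus\{0\})\bigr|.
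\end{equation}
The sets $W_x\setminus\{0\}$ are disjoint, so the last term has average at most $q^{r/2}/Q$.
If $r\le3m/2$, this is at most $Q^{-1/4}$, and the claim follows.

Suppose that $r>3m/2$, and let $H_0$ be the linear subspace parallel to $H$.
Call $x$ \emph{heavy} if $\dim(H_0\cap W_x)>r/3$.
For three non-collinear points of $\Gamma$, the sum of the corresponding subspaces $W_x$ is direct, so the three keys cannot all be heavy.
Thus, the points of all heavy keys lie on one line, and there are at most $7$ of them.
For a heavy key, the left-hand side of~(\ref{eq:low}) is at most $2$.
For any other key, $|H\cap W_x|\le|H_0\cap W_x|\le q^{r/3}$, so the last term of~(\ref{eq:low}) is at most $q^{-r/6}\le Q^{-1/4}$.
The average is at most $14/Q+Q^{-1/2}+Q^{-1/4}\le3Q^{-1/4}$.

\emph{Case 2: $r>397m$.}
Lemma~\ref{lem:expansion} gives $|\tau(C)|\le Q^{-198}$.
Let $B_x=E_{v(x)}^\dagger U_x^\dagger CU_xE_{v(x)}$, so that $V_x^\dagger CV_x=\bar V^\dagger B_x\bar V$. Then,
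\begin{equation}\label{eq:square}
\Bigl\|\Exp_xV_x^\dagger CV_x\Bigr\|^2\le\Bigl\|\Exp_x\bar V^\dagger B_x\Bigr\|^2\le\Exp_{x,x'}\|\bar V^\dagger B_xB_{x'}^\dagger\bar V\|,
\end{equation}
where $x$ and $x'$ are independent and uniform.
Let $N=\calO+g\calO$, which has dimension at most $396m$.
Each $U_x$ has Pauli support in $\calO$. So the unitary
\[ B_xB_{x'}^\dagger=E_{v(x)}^\dagger U_x^\dagger\cdot C\bigl(U_xE_{v(x)}E_{v(x')}^\dagger U_{x'}^\dagger\bigr)C^\dagger\cdot U_{x'}E_{v(x')} \]
has Pauli support in the coset $(g-1)(v(x)-v(x'))+N$.
Define $\pi:\calM\to\F_q^{2n}/N$ by $\pi(v)=(g-1)v+N$.
If $\pi(v(x))\ne\pi(v(x'))$, this coset is disjoint from $\calO$.
In that event, (\ref{eq:l1}) and~(\ref{eq:vbar}) give $\|\bar V^\dagger B_xB_{x'}^\dagger\bar V\|\le Q^{198}\epsilon_0=1/Q$.

Since $(g-1)\calO\subseteq N$, the image of $\pi$ is $(\mathrm{im}(g-1)+N)/N$.
Its dimension $\rho$ is at least $r-396m>m$.
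Summing over the characters $\chi$ of this image and using~(\ref{eq:pad}), we obtain
\[ \Pr_{x,x'}\bigl[\pi(v(x))=\pi(v(x'))\bigr]=q^{-\rho}\sum_\chi\Bigl|\Exp_x\chi(\pi(v(x)))\Bigr|^2\le\frac{1+4n^2}Q. \]
So the right-hand side of~(\ref{eq:square}) is at most $(2+4n^2)/Q$.
The norm in the statement is then at most $(2n+1)Q^{-1/2}+Q^{-198}\le3Q^{-1/4}$, where we used $n\le Q^{1/4}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:close}, $\|V^\dagger CV-\tilde V^\dagger C\tilde V\|\le3Q^{-15}$.
Together with~(\ref{eq:split}) and Lemmas~\ref{lem:off} and~\ref{lem:diag}, this gives
\[ \|V^\dagger CV-\tau(C)\bbI\|\le4Q^{-1/4}+9Q^{-1/2}+3Q^{-15}\le5Q^{-1/4}=5q^{-\kappa}. \]

It remains to describe the circuits.
For fixed $q$, an irreducible polynomial of any given degree over $\F_q$ can be found in deterministic polynomial time~\cite{Sho90}.
This provides all the fields, and $\theta$ is a root of the polynomial defining $\K$.
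To apply $V_0$, prepare $s_1,s_2,s_3$ in uniform superposition, add $G_{\ell,k}(s_1,s_2)$ to the message, and compute $h$.
Then prepare $x$ in uniform superposition in a work register, and apply $E_{v(x)}$ and $U_x'$ controlled on $x$.
The controlled phases in the pad are controlled additions conjugated by Fourier transforms.
Finally, compute $x$ from $(y_1,y_2,z)$ by linear algebra over $\K$, and subtract it from the work register.
This implements $V$ exactly and returns all work qudits to $\ket0$.
The decoder runs the circuit backwards and accepts if all qudits outside the message are measured to be $0$.
Its accepting branch is $V^\dagger$.
\end{proof}

As a corollary, we bound the redundancy in terms of the message length and the error.

\begin{corollary}\label{cor:redundancy}
For every prime $q$, every $k\ge1$, and every $\epsilon\in(0,1)$, the construction gives a $(k+\lambda,k,\epsilon)_q$-CMD code with
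\[ \lambda=3332\bigl(\lceil\log_q(k/\epsilon)\rceil+17\bigr). \]
Conversely, every $(k+\lambda,k,\epsilon)_q$-CMD code has $\lambda\ge2\log_q(1/\epsilon)-1$.
\end{corollary}
\begin{proof}
Take $\kappa=\lceil\log_q(k/\epsilon)\rceil+17$. Then $5q^{-\kappa}\le\epsilon$.
Also, $q^\kappa\ge2k$ and $q^\kappa\ge2^\kappa\ge6664\kappa$, so Theorem~\ref{thm:main} applies.
For the converse, \cite[Theorem~1]{IY25} states that an $(n,n-\lambda,\epsilon)_q$-PMD code has $\epsilon^2\ge(q^{2n-\lambda}-1)/(q^{2n}-1)$.
The right-hand side is at least $q^{-\lambda}/2$.
\end{proof}

\section{Stabilizer Attacks and Their Detection}

A \emph{stabilizer operation} is a channel realized by a finite protocol.
Each step adds a qudit in the state $\ket0$, applies a Clifford unitary to the qudits currently held,
measures a qudit in the computational basis, or discards a qudit.
The step may be chosen by an arbitrary randomized function of the earlier outcomes.
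We place no bound on the number of steps or ancillas.

\begin{definition}\label{def:attack}
A channel $\Lambda$ on $n$ qudits is a \emph{stabilizer attack with $t$ magic qudits} if $\Lambda(\rho)=\Lambda'(\rho\otimes\mu)$,
where $\mu$ is an arbitrary state of $t$ qudits and $\Lambda'$ is a stabilizer operation from $n+t$ qudits to $n$ qudits.
\end{definition}

For qubits, a $T$ gate can be implemented by a stabilizer operation that consumes one magic qubit~\cite{BK05}.
So the definition includes all adaptive Clifford circuits with at most $t$ many $T$ gates.
We need the following known normal form; see also~\cite{HHG22}.

\begin{lemma}\label{lem:kraus}
Every stabilizer operation from $n$ qudits to $n$ qudits has Kraus operators of the form $\alpha\,C_1R_jC_2$,
where $\alpha\in\C$, $C_1$ and $C_2$ are Clifford unitaries, $0\le j\le n$, and $R_j=\bbI\otimes(\ket0\bra0)^{\otimes j}$.
\end{lemma}
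\begin{proof}
Measure each qudit before it is discarded, and take one Kraus operator for each sequence of random choices and outcomes.
Applied to half of a maximally entangled state, such an operator gives a multiple of a pure stabilizer state on $n+n$ qudits.
For prime $q$, every bipartite pure stabilizer state can be turned, by a Clifford unitary on each side,
into a product of maximally entangled pairs and states $\ket0$~\cite{FCYBC04,LG11}.
Since the transpose of a Clifford unitary is a Clifford unitary, the operator has the stated form.
\end{proof}

For a code $\Pi=VV^\dagger$, let $\mathsf{Enc}(\rho)=V\rho V^\dagger$ and
$\mathsf{Dec}(\rho)=V^\dagger\rho V+\Tr((\bbI-\Pi)\rho)\ket\bot\bra\bot$, where $\ket\bot$ is orthogonal to the message space.
For $p\in[0,1]$, the channel $\mathsf{Id}_p(\rho)=p\rho+(1-p)\Tr(\rho)\ket\bot\bra\bot$ delivers the message with probability $p$ and rejects otherwise.
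The entanglement fidelity of a channel $\Lambda$ with Kraus operators $K_i$ is $F_e(\Lambda)=\sum_i|\tau(K_i)|^2\le1$.

\begin{theorem}\label{thm:attack}
Let $VV^\dagger$ be an $(n,k,\epsilon)_q$-CMD code, and let $\Lambda$ be a stabilizer attack with $t$ magic qudits.
For every isometry $J=\sum_iK_i\otimes\ket i$ that dilates $\Lambda$, the vector $\ket\xi=\sum_i\tau(K_i)\ket i$ satisfies
\begin{equation}\label{eq:decouple}
\bigl\|(V^\dagger\otimes\bbI)JV-\bbI\otimes\ket\xi\bigr\|\le\sqrt{6q^t\epsilon}.
\end{equation}
Moreover,
\begin{equation}\label{eq:diamond}
\bigl\|\mathsf{Dec}\circ\Lambda\circ\mathsf{Enc}-\mathsf{Id}_{F_e(\Lambda)}\bigr\|_\diamond\le10\sqrt{q^t\epsilon}.
\end{equation}
\end{theorem}

Inequality~(\ref{eq:diamond}) is the notion of keyless authentication used in~\cite{Ber24} for qubit-wise channels.
Inequality~(\ref{eq:decouple}) also gives secrecy: on the accepting branch, everything the adversary keeps is nearly independent of the message.

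\begin{proof}
Define the linear map $\calE(K)=V^\dagger KV-\tau(K)\bbI$.
If $K$ is an average of Clifford unitaries, then $\|\calE(K)\|\le\epsilon$.
Fix a unit vector $\ket\psi$. For a completely positive map $\Phi$ with Kraus operators $K_i$, let
\[ \mathrm{err}(\Phi)=\sum_i\|\calE(K_i)\ket\psi\|^2. \]
Any two Kraus representations, padded with zeros, are related by a unitary matrix.
So $\mathrm{err}(\Phi)$ depends only on $\Phi$, and it is additive in $\Phi$.
To prove~(\ref{eq:decouple}), we must show that $\mathrm{err}(\Lambda)\le6q^t\epsilon$.

The channel $\Lambda_0(\rho)=\Lambda'(\rho\otimes\bbI/q^t)$ is a stabilizer operation.
Since $\mu\le\bbI$, the map $q^t\Lambda_0-\Lambda$ is completely positive, and hence $\mathrm{err}(\Lambda)\le q^t\,\mathrm{err}(\Lambda_0)$.
Let $K=\alpha\,C_1R_jC_2$ be a Kraus operator of $\Lambda_0$ given by Lemma~\ref{lem:kraus}.
Then $\tau(K^\dagger K)=|\alpha|^2q^{-j}$, and $R_j$ is an average of operators $Z^b$.
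If $q^j\le1/\epsilon$, we obtain
\[ \|\calE(K)\ket\psi\|^2\le|\alpha|^2\epsilon^2\le\epsilon\,\tau(K^\dagger K). \]
If $q^j>1/\epsilon$, consider the projection $P=C_1R_jC_1^\dagger$.
It is an average of Clifford unitaries, and it satisfies $K=PK$ and $\tau(P)<\epsilon$.
Hence, $\|V^\dagger P\|^2=\|V^\dagger PV\|\le2\epsilon$.
By the Cauchy--Schwarz inequality, $|\tau(K)|^2\le\tau(P)\,\tau(K^\dagger K)$. Therefore,
\[ \|\calE(K)\ket\psi\|^2\le2\|V^\dagger PKV\ket\psi\|^2+2|\tau(K)|^2\le4\epsilon\|KV\ket\psi\|^2+2\epsilon\,\tau(K^\dagger K). \]
The last expression bounds both cases.
Summing over the Kraus operators, for which $\sum K^\dagger K=\bbI$, gives $\mathrm{err}(\Lambda_0)\le6\epsilon$.
This proves~(\ref{eq:decouple}).

Let $\eta=\sqrt{6q^t\epsilon}$, and let $\rho$ be a state of the message and a reference system.
Two contractions $A,B$ with $\|A-B\|\le\eta$ satisfy $\|A\rho A^\dagger-B\rho B^\dagger\|_1\le2\eta$.
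We apply this to the two operators in~(\ref{eq:decouple}) and trace out the environment.
Since $\|\ket\xi\|^2=F_e(\Lambda)$, the accepting branches of the two channels in~(\ref{eq:diamond}) differ by at most $2\eta$.
On the rejecting branch, the reference system is in its initial marginal minus its marginal on the accepting branch.
So these branches also differ by at most $2\eta$, and the total is at most $4\eta\le10\sqrt{q^t\epsilon}$.
\end{proof}

\begin{corollary}\label{cor:auth}
Fix a prime $q$ and $\gamma\in(0,1)$.
For all sufficiently large $n$, there is an explicit code of length $n$ and rate at least $1-\gamma$, with polynomial-size encoding and decoding circuits,
such that every stabilizer attack $\Lambda$ with at most $\gamma n/7000$ magic qudits satisfies
\[ \bigl\|\mathsf{Dec}\circ\Lambda\circ\mathsf{Enc}-\mathsf{Id}_{F_e(\Lambda)}\bigr\|_\diamond\le q^{-\Omega(\gamma n)}. \]
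\end{corollary}
\begin{proof}
Take $\kappa=\lfloor\gamma n/3332\rfloor$ and $k=n-3332\kappa$.
For large $n$, we have $n\le q^\kappa$ and $\gamma n/7000\le\kappa/2$.
Theorems~\ref{thm:main} and~\ref{thm:attack} bound the distance by $10\sqrt5\,q^{-\kappa/4}$.
\end{proof}

The PMD codes of~\cite{Ber24} have redundancy $4\log_q(1/\epsilon)+O(\log n)$.
Corollary~\ref{cor:redundancy} shows that passing from Pauli errors to all Clifford unitaries increases this by at most a constant factor.
We do not know whether explicit CMD codes can reach the coefficient $2$ of the lower bound in~\cite{IY25}, or avoid the term $\log k$.
Some bound on the number of magic qudits in Corollary~\ref{cor:auth} is necessary,
since an adversary can run the encoding circuit backwards, alter the message, and run it forwards again.
For the same reason, an explicit qubit code that tolerates a superlinear number of $T$ gates
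would give a superlinear lower bound on the $T$-count of its encoding circuit.
Extending Theorem~\ref{thm:main} to higher levels of the Clifford hierarchy is another open problem.

\end{document}
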